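\documentclass[onecolumn,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Se}{S_{\mathrm e}}
\newcommand{\Sd}{S_{\mathrm d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\td}{td}

\begin{document}
\title{General Coded Computing with Adversaries:\\ The Optimal Number of Exponentials in One Round}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coding protects polynomial computations against adversarial workers far more cheaply than replication does. For neural networks, existing converses leave open whether the same saving can be obtained by tailoring the encoder, the workers' programs and the decoder to the network.

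We answer this question for one-round schemes over the reals, when cost is the number of exponentials and logarithms evaluated, and algebraic operations and communication are free. Consider a task built from algebraic operations and exponentials. Suppose that a minimal program for it, which always exists after shrinking the input domain, has $p$ exponentials that feed other exponentials and $q$ that do not. With $N$ workers, $\gamma<N/2$ adversaries and a purely algebraic master, the optimal cost per input for large batches is exactly
\[
(2\gamma+1)\,p+\frac{N}{N-2\gamma}\,q .
\]
Below this cost, every fixed architecture has a positive error floor, which we do not quantify, that no choice of its parameters removes. If the master evaluates at least $N\gamma$ exponentials, but a vanishing number per input, then $2\gamma$ becomes $\gamma$. For fully connected sigmoid, tanh and SiLU networks with constant width and generic weights, it follows that every hidden layer except the last must be replicated.
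\end{abstract}

\section{Introduction}
Suppose that a master node wants $\f(\x_1),\dots,\f(\x_K)$ from $N$ worker nodes, of which $\gamma$ may lie. It can give each input to $2\gamma+1$ workers and take a vote. Coded computing seeks to avoid this multiplicative price. When $\f$ is a polynomial, Lagrange coding needs only $(K-1)\deg\f+2\gamma+1$ evaluations, so the whole batch shares the redundancy \cite{lcc}.

Two lines of work try to obtain such savings for general functions, and above all for neural network inference. In the first, workers run $\f$ unchanged at points of a rational or spline curve fitted to the data \cite{bacc,approxifer,letcc}. Moradi, Akbarinodehi and Maddah-Ali \cite{source,journal}, whose framework is our starting point, show that spline codes reach squared error $\mathcal O((\gamma/N)^{6/5})$ on a fixed batch. This bound vanishes when $\gamma=o(N)$, but replication then becomes affordable as well. In the second line, the code is learned for the network at hand: either the encoder and decoder are trained \cite{learncode}, or some workers run separately trained \emph{parity models} \cite{parm}.

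The converses known to us do not reach the second line. The one in \cite{lcc} concerns linear encoding of polynomial tasks, and the one in \cite{source} is argued for the spline decoder. The closest result is due to Ali \cite{resyst}, who shows that model-agnostic schemes need $K(2\gamma+1)$ workers to make the worst-case error over Lipschitz functions arbitrarily small. That proof exhibits two functions that the decoder cannot distinguish. When a scheme is designed for one known network, there is no second function, and the only obstacle is the amount of computation. A converse must then be a lower bound on the programs that the nodes run.

In this paper, we prove such a lower bound and match it. All nodes may run arbitrary programs made of algebraic operations, comparisons, exponentials and logarithms, with any number of trainable real parameters. We count only the exponentials and logarithms. The task may be any such program without logarithms, which includes networks with sigmoid, tanh, SiLU, softmax and normalization layers. We find that the exponentials of a task are of two kinds. Those that feed no other exponential can be protected at the rate of an MDS code. All others must be replicated, as long as the master evaluates a vanishing number of exponentials per input. The same threshold governs exact recovery and recovery with an error that training can make arbitrarily small. For generic deep networks, we also bound the trade-off with a master of any size.

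The scope of these results is one round of exact real computation. They give no bound for networks whose only nonlinearity is ReLU, since such networks cost nothing in our measure. They also do not estimate the size of the error floor.

The main tools are Ax's functional version of Schanuel's conjecture \cite{ax} and the field of transseries \cite{dmm}. The smallest space of exponents that we attach to a task is in the spirit of Risch's structure theorem \cite{risch} and Zilber's hulls \cite{zilber}. Lower bounds for circuits with exponential and logarithm gates appear in \cite{gsy}. Our treatment of approximation follows the use of an infinitesimal parameter in border complexity \cite{bcs}, and reading a sigmoid network from its poles goes back to Fefferman \cite{fefferman}. The central new step is an expansion in which each term of a jointly computed exponent must come from a single worker.

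Section~\ref{sec:prob} sets up the model and Section~\ref{sec:scheme} describes the optimal scheme. The main theorems are in Section~\ref{sec:theory}, and Section~\ref{sec:nets} applies them to deep networks. Section~\ref{sec:sketch} explains the converse, and the appendices contain the full proofs.

{\bf Notations:} We write $[n]=\{1,\dots,n\}$ and $\x=(\x_1,\dots,\x_K)$. A box is a product of nonempty bounded open intervals. Spans and dimensions of sets of real numbers are taken over $\Q$.

\section{Problem Formulation}\label{sec:prob}
A \emph{program} is a finite acyclic circuit over $\R$ with three kinds of gates: $\exp$, $\log$ (set to $0$ on nonpositive arguments), and \emph{algebraic gates}. An algebraic gate computes any semialgebraic function, that is, a function whose graph is a finite Boolean combination of real polynomial inequalities. Matrix products, divisions, roots, ReLU, sorting and spline fitting are all algebraic. The \emph{cost} of a program is its number of $\exp$ and $\log$ gates.

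A \emph{task} is a function $\f:\X\to\R^m$ on a box $\X\subset\R^d$ that is computed by a log-free program. An $\exp$ gate of such a program is \emph{inner} if a directed path leads from it to another $\exp$ gate. Otherwise it is \emph{outer}.

\begin{definition}
A log-free program for $\f$ is \emph{minimal} if no log-free program that computes $\f$ on a sub-box has fewer $\exp$ gates, and none has fewer inner gates. We write $p$ and $q$ for the numbers of inner and outer gates of a minimal program.
\end{definition}

\begin{lemma}\label{lem:exist}
For every task, every box in $\X$ contains a box on which $\f$ has a minimal program.
\end{lemma}

Let $0\le\gamma<N$. A \emph{scheme} consists of the following programs. All of them may depend on $\f$, and all receive a common vector $\theta$ of finitely many trainable real parameters.
\begin{enumerate}
\item \textbf{Encoding:} A program of cost $\Se$ maps $\x$ to coded inputs $\tilde\x_1,\dots,\tilde\x_N$. These may have any length, so a worker may even receive the whole batch.
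\item \textbf{Computing:} Worker $n$ applies its own program, of cost $W_n$, to $\tilde\x_n$. The result is $\y_n\in\mathcal Y_n$, where $\mathcal Y_n$ is $\R^{m_n}$ or $[-M,M]^{m_n}$ and $m_n$ is arbitrary. An adversary who knows everything replaces at most $\gamma$ results by other elements of the sets $\mathcal Y_n$. We denote the set of these attacks by $\mathcal A_\gamma$.
\item \textbf{Decoding:} A program of cost $\Sd$ reads the received results, the batch and all values computed by the encoder. It outputs estimates $\hat\f_1,\dots,\hat\f_K$.
\end{enumerate}
The \emph{worker cost} is $W=\sum_nW_n$ and the \emph{master cost} is $S=\Se+\Sd$. Spline codes, Berrut codes, and learned ReLU encoders and decoders all have $S=0$. We use the error of \cite{source}, averaged over independent uniform inputs in $\X$:
\begin{equation}
\mathcal R(\theta)=\mathbb E_{\x}\ \sup_{\mathcal A_\gamma}\ \frac1K\sum_{k=1}^K\|\hat\f_k-\f(\x_k)\|_2^2 .
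\end{equation}
A scheme is \emph{reliable} if $\inf_\theta\mathcal R(\theta)=0$. The infimum need not be attained, and $\theta$ need not stay bounded. A scheme is \emph{exact} if, for some $\theta$, it makes no error on any batch under any attack. Reliability on $\X$ implies reliability on every sub-box, so Lemma~\ref{lem:exist} makes our lower bounds applicable to every task.

We ask three questions. (i) What is the least worker cost of a reliable scheme? (ii) Are reliable schemes cheaper than exact ones? (iii) How much does it help to let the master evaluate some exponentials itself?

\section{Proposed Scheme}\label{sec:scheme}
Fix a minimal program and an integer $0\le\Delta<N$. Split the batch into blocks of $K_0=N-\Delta$ inputs, and consider one block. Let $a_{k,1},\dots,a_{k,q}$ be the arguments of the outer gates on input $\x_k$. The $p$ inner values will be protected by repetition. The outer values will be protected by the code
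\begin{equation}\label{eq:code}
\mathcal C=\Big\{\Big(\prod_{k=1}^{K_0}\xi_k^{\Gamma_{kn}}\Big)_{n\in[N]}:\ \xi\in\R_{>0}^{K_0}\Big\},\qquad \Gamma_{kn}=\binom{\Delta}{n-k},
\end{equation}
which is semialgebraic and has minimum distance $\Delta+1$. The $\Delta+1$ workers with $\Gamma_{kn}\ne0$ are called the \emph{holders} of $\x_k$. Banded assignments of this kind are familiar from gradient coding \cite{raviv}. Worker $n$ reports the inner values of the inputs that it holds, together with
\begin{equation}\label{eq:z}
\zeta_{n,j}=\exp\Big(\sum_k\Gamma_{kn}a_{k,j}\Big),\qquad j\in[q].
\end{equation}
For each $j$, these numbers form the codeword with message $\xi_k=e^{a_{k,j}}$.

\subsection{Decoder Design}
An algebraic master takes $\Delta=2\gamma$. It finds the inner values by majority and the outer values by decoding $\mathcal C$. It then runs the remaining algebraic gates of the program.

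A master that can evaluate $N\gamma$ exponentials takes $\Delta=\gamma$ and settles disputes itself, as in refereed delegation \cite{crr}. It performs the following step $\gamma$ times, over all blocks together, ignoring workers that it has already discarded. If the holders of some input disagree on an inner value, it evaluates the earliest such gate of that input. Otherwise, if some reported vector $(\zeta_{n,j})_n$ fits no codeword, it evaluates that vector by \eqref{eq:z}. In both cases it discards the workers shown to be wrong. Afterwards it decodes from the remaining reports.

\subsection{Encoder Design}
The encoder sends each input to its holders. A holder evaluates the $p$ inner gates, from which the arguments $a_{k,j}$ follow algebraically. Each worker then needs only $q$ further exponentials for \eqref{eq:z}. A block therefore costs $K_0(\Delta+1)p+Nq=K_0\,c(\Delta)$, where
\begin{equation}\label{eq:c}
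c(\Delta):=(\Delta+1)\,p+\frac{N}{N-\Delta}\,q .
\end{equation}

\section{Theoretical Guarantees}\label{sec:theory}
Throughout this section, $\f$ is a task that has a minimal program on $\X$, with $p$ inner and $q$ outer gates. Our main result is the converse.

\begin{theorem}[Impossibility Result]\label{th:conv}
Every reliable scheme satisfies the following.
\begin{itemize}
\item[(i)] If $S=0$ and $2\gamma<N$, then $W\ge K\,c(2\gamma)$.
\item[(ii)] For any $S$, we have $W\ge K\,c(\gamma)-S\big(N+(\gamma+1)\binom N\gamma p\big)$.
\end{itemize}
\end{theorem}

The scheme of Section~\ref{sec:scheme} meets the first bound exactly, and the second up to a term independent of $K$.

\begin{theorem}[Achievability]\label{th:ach}
If $2\gamma<N$ and $N-2\gamma$ divides $K$, there is an exact scheme with $S=0$ and $W=K\,c(2\gamma)$. If $N-\gamma$ divides $K$, there is an exact scheme with $S\le N\gamma$ and $W=K\,c(\gamma)$.
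\end{theorem}

\begin{corollary}[Optimal Cost]\label{cor:cap}
Fix $\f$, $N$ and $\gamma$. Let $W^*(K,S)$ be the least worker cost of a reliable scheme with master cost at most $S$. Then
\[
\lim_{K\to\infty}\frac{W^*(K,S_K)}{K}=
\begin{cases}
c(2\gamma)&\text{if } S_K=0\text{ and }2\gamma<N,\\
c(\gamma)&\text{if } N\gamma\le S_K=o(K).
\end{cases}
\]
The limits are the same for exact schemes.
\end{corollary}

\begin{remark}[Optimality]\normalfont
Let $\gamma$ grow with $\gamma/N<1/2$ fixed. The optimal cost per input stays bounded, as it does in Lagrange coding, if and only if $p=0$. One unavoidable nesting of exponentials makes it grow linearly in $\gamma$.
\end{remark}

\begin{remark}[The error floor]\normalfont
A scheme that violates Theorem~\ref{th:conv} has $\inf_\theta\mathcal R(\theta)>0$. This floor depends on the scheme and cannot be uniform, because polynomial approximations of growing degree are free in our measure. Some restriction on the gates is also needed. With $\sin$ and $\arcsin$, a circuit whose size depends only on the dimension approximates every continuous function \cite{yarotsky}.
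\end{remark}

\section{Results for Deep Neural Networks}\label{sec:nets}
Consider a network with $L$ hidden layers of width $w$. With $\mathbf h^0$ the input, it computes
\begin{equation}\label{eq:net}
\mathbf z^\ell=\mathbf V^\ell\mathbf h^{\ell-1}+\mathbf b^\ell,\quad
\mathbf h^\ell=\sigma(\mathbf z^\ell)\quad(\ell\in[L]),\qquad
\f=\mathbf V^{L+1}\mathbf h^L+\mathbf b^{L+1}.
\end{equation}
The activation is $\sigma(t)=\rho_0(t)+\rho_1(t)/(1+e^{\pi(t)})$, where $\rho_0$, $\rho_1\neq0$ and $\pi$ are real polynomials and $r=\deg\pi\ge1$. This covers sigmoid, tanh and SiLU ($r=1$), and the tanh form of GELU ($r=3$).

Let $\mathbf P^\ell$ be the entrywise $r$-th power of $\mathbf V^\ell$. We call the network \emph{generic} if no weight is zero, the rows of $\mathbf P^1$ are linearly independent over $\Q$, and $\mathbf P^2,\dots,\mathbf P^L$ are nonsingular. Almost all weights are generic. Rational weights also qualify when they are nonzero and these matrices have full row rank.

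Put $\varphi(s)=\binom\gamma s/\binom Ns$ for integers $0\le s\le\gamma$, put $\varphi(s)=0$ for larger integers, and interpolate linearly in between.

\begin{theorem}\label{th:net}
For a generic network \eqref{eq:net} on any box, the following hold.
\begin{itemize}
\item[(i)] The forward pass is a minimal program, with $p=w(L-1)$ and $q=w$.
\item[(ii)] Let $L\ge4$. A reliable scheme with $S=0$ and $W_n\le 2w(L-2)$ for all $n$ has $N\ge K(2\gamma+1)$.
\item[(iii)] Let $L\ge2$. Every reliable scheme, with any master cost, satisfies
\[
\frac{S}{Kw(L-1)}\ \ge\ \varphi\Big(\frac{W}{Kw(L-1)}\Big).
\]
\end{itemize}
\end{theorem}

For example, take $L=20$, $N=100$, $\gamma=10$ and $S=0$. Replication costs $420w$ per input, and an MDS rate for the whole network would cost $25w$. The optimum is $400.25w$.

Part (ii) covers workers that run $\f$ itself, as in \cite{source}, and parity models of almost twice its size. With an algebraic master, no such scheme is reliable with even one worker fewer than replication.

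Part (iii) allows large learned encoders and decoders. To interpret it, spread the inputs evenly over all sets of $s$ workers, and let the master recompute those whose workers all fail. If the master is told who failed, this costs $W=sKwL$ and $S=\varphi(s)KwL$. Coding can improve on this pair by at most the factor $(L-1)/L$ in both coordinates.

For fixed $w$, $d$ and $m$, exponentials are a constant fraction of all operations in the forward pass. For such networks, the lower bounds therefore show that replication is optimal up to a constant factor even when every operation of the workers is charged.

\section{Proof Sketch}\label{sec:sketch}
Take $f(x)=\exp(e^x)$, for which $p=q=1$, and an exact log-free scheme with $S=0$. Let $A_n$ be the span, modulo constants, of the arguments that worker $n$ exponentiates. Any set $\T$ of $N-2\gamma$ workers determines $f(x_k)$ algebraically. By Ax's theorem, all algebraic relations among exponentials of this kind come from rational linear relations among their arguments. Hence
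\[
e^{x_k}=\sum_{n\in\T}a_n+\text{const},\qquad a_n\in A_n .
\]
So far this only says that the spaces $A_n$ form a linear code, and it yields the second term of \eqref{eq:c}.

However, worker $n$ had to compute $a_n$ before exponentiating it. Thus $a_n$ is algebraic in that worker's own exponentials, and it has a formal expansion in the monomials $e^u$ with $u\in A_n$. Adding series creates no new monomials. The monomial $e^{x_k}$ must therefore occur in some $a_n$, so $x_k\in A_n$ for a \emph{single} $n\in\T$. This holds for every $\T$, so at least $2\gamma+1$ workers hold $x_k$. That is the first term of \eqref{eq:c}.

Appendix~\ref{app:tower} constructs these expansions in the presence of logarithms. Appendix~\ref{app:min} shows that, for any task, the monomials that occur in its exponents span a space of dimension $p$.

To pass from exact to reliable schemes, Appendix~\ref{app:conv} chooses $\theta$ in the field of transseries so that the error is infinitesimal. Every gate value is then a formal series, and the true outputs are the constant terms of the estimates. An $\exp$ or $\log$ gate adds at most one real exponential or logarithm to the field of coefficients. The coefficients thus behave like an exact scheme of no greater cost.

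\appendices
\section{Preliminaries}\label{app:prelim}
We use four known results.

\textbf{O-minimality} \cite{wilkie,vdd}. ``Definable'' means first-order definable in $\R_{\exp}=(\R,+,\cdot,<,\exp)$. A definable set with empty interior has measure zero, and the boundary of a definable set has empty interior. A definable function is $C^1$ outside a closed set with empty interior that is definable from the same parameters. In a definable family of subsets of $\R$, the number of connected components is bounded.

\textbf{Ax's theorem} \cite[Theorem~3]{ax}. Let a field of characteristic zero carry derivations $\partial_1,\dots,\partial_J$ with common kernel $C$. Let $a_1,\dots,a_s$ be linearly independent over $\Q$ modulo $C$, and let $y_i\ne0$ satisfy $\partial_jy_i=y_i\partial_ja_i$. Then $C(a_1,y_1,\dots,a_s,y_s)$ has transcendence degree at least $s+\operatorname{rank}(\partial_ja_i)$ over $C$.

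\textbf{Hahn fields} \cite[Ch.~3]{adh}. Let $\Bbbk$ be a field of characteristic zero and $G$ a divisible ordered abelian group. The formal series $\sum_{u\in G}c_uY^u$ with $c_u\in\Bbbk$ and well-ordered support form a field $\Bbbk((Y^G))$. It is algebraically closed if $\Bbbk$ is, and real closed if $\Bbbk$ is.

\textbf{Transseries} \cite{dmm}, \cite[App.~A]{adh}. The field $\TT$ of transseries is an elementary extension of $\R_{\exp}$ that contains positive infinitesimals. It is a subfield of a Hahn field $\R((\mathfrak M))$. Each $g\in\TT$ splits within $\TT$ as $g_\infty+g_0+g_{\mathrm s}$, a purely infinite series, a real constant term and an infinitesimal. The monomials in $\mathfrak M$ are exactly the exponentials of the purely infinite series. On infinitesimals, $\exp$ and $\log(1+\cdot)$ are given by their Taylor series. Every element of $\TT$ has countable support, because $\TT$ has no uncountable well-ordered or reverse well-ordered subset \cite[Sec.~5]{hardy}.

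\section{Towers and Their Expansions}\label{app:tower}
Let $C\subset\R$ be a countable subfield that contains every number definable from it. Every countable set lies in such a field. Let $\x\in\R^{Kd}$ lie in no $C$-definable set with empty interior, which is true of almost every $\x$. Then every $C$-definable set that contains $\x$ contains a neighborhood of $\x$.

Let $\F$ be the field of all values $g(\x)$ of $C$-definable functions $g$. The value $g(\x)$ determines $g$ near $\x$, so the partial derivatives define $Kd$ derivations of $\F$. If all of them vanish on $g(\x)$, then $g$ is constant near $\x$ and equals its value at a rational point. Their common kernel is therefore $C$.

Fix a $\Q$-linear complement $\F_*$ of $C$ in $\F$. When we put an element of $\F$ in a subspace of $\F_*$, we mean its component in $\F_*$. For a finite-dimensional subspace $A\subset\F_*$, define
\[
\KK(A):=\text{the algebraic closure of }C(\x,A,e^A)\text{ in }\mathbb C,\qquad \KK_0:=\KK(\{0\}).
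\]
We write $\td$ for transcendence degree over $\KK_0$.

\begin{lemma}\label{lem:ax}
$\td\KK(A)\ge\dim A$.
\end{lemma}
\begin{proof}
Let $\varrho$ be the rank of the Jacobian of a basis of $A$. By Ax's theorem, $C(A,e^A)$ has transcendence degree at least $\dim A+\varrho$ over $C$. There are $Kd-\varrho$ independent $\F$-linear combinations of the partial derivatives that vanish on this field, and they remain independent on the coordinates of $\x$. Adjoining $\x$ therefore adds at least $Kd-\varrho$. Finally, $C(\x)$ has transcendence degree $Kd$ over $C$.
\end{proof}

We call $A$ a \emph{tower} if it has a basis $a_1,\dots,a_s$ such that, for each $j$, either $a_j$ or $e^{a_j}$ lies in $\KK(\operatorname{span}(a_1,\dots,a_{j-1}))$. It is \emph{pure} if it has such a basis in which the first alternative always holds. Sums of towers are towers, and sums of pure towers are pure. By Lemma~\ref{lem:ax}, a tower has $\td\KK(A)=\dim A$, and exactly one alternative holds at each step.

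The next lemma separates exponentials from logarithms in a way that is consistent across all workers.

\begin{lemma}\label{lem:split}
Every tower $U$ has a decomposition $U=U^+\oplus U^-$ with the following property. For each tower $B\subset U$, with $B^\pm=B\cap U^\pm$, we have $B=B^+\oplus B^-$, and $\KK(B)$ is algebraic over $\KK_0(e^{B^+},B^-)$. If $B$ is pure, then $B^-=0$.
\end{lemma}
\begin{proof}
Fix a $\Q$-linear map $\phi:\mathbb C\to\Q$ with $\phi(1)=1$. Suppose that $\KK(U)$ is algebraic over $\KK_0(e^{U^+},U^-)$, and take bases $(u_i)$ of $U^+$ and $(v_j)$ of $U^-$. The numbers $y_i=e^{u_i}$ and $v_j$ then form a transcendence basis of $\KK(U)$, and we can define
\[
\tau(h)=\sum_j\phi\Big(\frac{\partial h}{\partial v_j}\Big)v_j,\qquad
\nu(h)=\sum_i\phi\Big(\frac{y_i}{h}\frac{\partial h}{\partial y_i}\Big)u_i\quad(h\neq0).
\]
These maps do not depend on the bases. The map $\tau$ is additive, and $\nu(hh')=\nu(h)+\nu(h')$. If $B$ has the property in the lemma, bases adapted to $B$ show that $\tau$ and $\nu$ send elements of $\KK(B)$ into $B$. We prove the lemma by induction on $\dim U$, together with the identities
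\begin{equation}\label{eq:inv}
\tau(u)=u^-,\qquad \nu(e^u)=u^+\qquad(u=u^++u^-\in U).
\end{equation}

The case $U=0$ is trivial. Let $U=U'\oplus\Q t$, where $t$ is the last basis vector and $U'$ is already decomposed. If $t\in\KK(U')$, replace $t$ by $t-\tau(t)$ and adjoin it to $U'^+$. If $e^t\in\KK(U')$, replace $t$ by $t-\nu(e^t)$ and adjoin it to $U'^-$. In both cases $\KK(U)$ is algebraic over $\KK_0(e^{U^+},U^-)$, and the new maps $\tau,\nu$ extend the old ones. The identities \eqref{eq:inv} hold for $t$ and hence on $U$.

Now let $B\subset U$ be a tower not contained in $U'$. Let $b_1,\dots,b_s$ be its basis, and put $B_i=\operatorname{span}(b_1,\dots,b_i)$ and $B'=B\cap U'$. Let $b=b_j$ be the first basis vector outside $U'$. Subtracting multiples of $b$ from the later vectors, we may assume that they lie in $U'$. We claim that
\[
\KK(B_i)\cap\KK(U')=\KK(B_i\cap U')\qquad(i\ge j).
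\]
The left side is algebraically closed and omits $b$ or $e^b$, so its transcendence degree is at most $i-1$. It contains the right side, whose transcendence degree is at least $i-1$ by Lemma~\ref{lem:ax}. This proves the claim. Hence the vectors $b_i$ with $i\ne j$ exhibit $B'$ as a tower, which is pure if $B$ is, and the induction hypothesis applies to $B'$.

One of $b$ and $e^b$ lies in $\KK(B')$. If $b$ does, then $b^-=\tau(b)\in B'$. So $B=B'\oplus\Q b^+$, and $\KK(B)$ is algebraic over $\KK(B')(e^{b^+})$. This is the case that occurs when $B$ is pure. If $e^b$ does, then $b^+=\nu(e^b)\in B'$. So $B=B'\oplus\Q b^-$, and $\KK(B)$ is algebraic over $\KK(B')(b^-)$.
\end{proof}

Fix a tower $U$ with this decomposition. Let $\KK_1$ be the algebraic closure of $\KK_0(U^-)$, and order $U^+$ as a subgroup of $\R$. The exponentials of a basis of $U^+$ are algebraically independent over $\KK_1$. So $e^u\mapsto Y^u$ embeds $\KK_1(e^{U^+})$ in the algebraically closed field $\KK_1((Y^{U^+}))$. We fix an extension of this embedding to $\KK(U)$. Every $h\in\KK(U)$ now has an expansion $\sum_uc_u(h)Y^u$, and we put $\supp h=\{u:c_u(h)\ne0\}$.

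\begin{lemma}\label{lem:supp}
\begin{itemize}
\item[(a)] If $B\subset U$ is a tower and $h\in\KK(B)$, then $\supp h\subset B$.
\item[(b)] If $B_1,\dots,B_s\subset U$ are towers and $a\in B_1+\dots+B_s$, then $\supp a\subset B_1\cup\dots\cup B_s$.
\item[(c)] Let $G\subset U$ be a pure tower, $h\in\KK(G)$, and $A\subset G$ a subspace that contains $\supp h$. Then $h$ is algebraic over $\KK_0(e^A)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:split}, $h$ is algebraic over the algebraically closed subfield $\KK_1((Y^{B^+}))$, so it belongs to that subfield.

(b) Write $a=\sum_ia_i$ with $a_i\in B_i\subset\KK(B_i)$, and apply (a) to each term.

(c) There is a nontrivial relation $\sum_iP_ih^i=0$ with $P_i\in\KK_0[e^G]$. Every $h^i$ is supported in $A$. Hence the terms of the $P_i$ whose exponents lie in one coset of $A$ give a relation by themselves. Choose a coset for which this relation is nontrivial, and divide by one of its monomials.
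\end{proof}

\section{Minimal Programs and Proof of Lemma~\ref{lem:exist}}\label{app:min}
Consider a log-free program with constants in $C$ that computes $\f$ near $\x_k$. Let $G$ be the span of the arguments of its $\exp$ gates at $\x_k$, and let $G'$ be the span of the arguments of its inner gates. Both are pure towers. Moreover, $G\subset\KK(G')$ and $\f(\x_k)\in\KK(G)^m$. Assume that $G\subset U$.

Let $H_k$ be the smallest subspace of $U$ that contains the supports of the coordinates of $\f(\x_k)$ and the supports of all its own elements. Let $I_k\subset H_k$ be the span of the supports of the elements of $H_k$. These definitions do not refer to the program.

\begin{lemma}\label{lem:hull}
\begin{itemize}
\item[(a)] Every tower $B\subset U$ with $\f(\x_k)\in\KK(B)^m$ contains $H_k$. In particular $H_k\subset G$. Also $I_k\subset G'$.
\item[(b)] Some log-free program with $\dim H_k$ exponentials, at most $\dim I_k$ of them inner, computes $\f$ near $\x_k$.
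\item[(c)] If the given program is minimal, then $\dim H_k=p+q$ and $\dim I_k=p$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:supp}(a), and part (c) follows from (a) and (b).

For (b), let $G_i$ be the span of the first $i$ arguments in the order of evaluation, so that $G_i\subset\KK(G_{i-1})$. Choose a basis $a_1,\dots,a_s$ of $I_k$ adapted to the chain $I_k\cap G_i$. An element of $I_k\cap G_i$ has its support in $I_k\cap G_{i-1}$. By Lemma~\ref{lem:supp}(c), each $a_j$ is therefore algebraic over $C(\x,e^{a_1},\dots,e^{a_{j-1}})$. Extend this basis to a basis of $H_k$. By the same lemma, the added vectors are algebraic over $C(\x,e^{a_1},\dots,e^{a_s})$, and $\f(\x_k)$ is algebraic over $C(\x,e^{H_k})$.

A real number that is algebraic over $C(\mathbf t)$, for a real tuple $\mathbf t$, is the value at $\mathbf t$ of an algebraic gate with constants in $C$. We thus obtain a program with the stated gate counts that outputs $\f(\x_k)$ on input $\x$. The set on which it agrees with the given program is $C$-definable, so it contains a neighborhood of $\x$. Freezing the other inputs proves (b).
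\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
For a box, consider the least number of $\exp$ gates and the least number of inner gates among log-free programs for $\f$ on that box. Neither increases when the box shrinks. Choose a sub-box that minimizes their sum, so that neither can decrease further, and take two programs that attain them. Let $K=1$, let $C$ contain the constants of both programs, choose $\x$ in this sub-box, and let $U$ contain both of their towers. By Lemma~\ref{lem:hull}(a), the program of Lemma~\ref{lem:hull}(b) attains both minima near $\x$.
\end{proof}

\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}
Let $\Delta=\gamma$. When $S=0$, we also allow $\Delta=2\gamma$. We first remove the approximation.

\begin{lemma}\label{lem:border}
Given a reliable scheme and a log-free program for $\f$, there are $C$ and $\x\in\X^K$ as in Appendix~\ref{app:tower}, with $C$ containing the constants of that program, for which the following hold.
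\begin{itemize}
\item[(a)] There are towers $A_0\subset A_n$, $n\in[N]$, with $\dim A_0\le\Se$ and $\dim(A_n/A_0)\le W_n$.
\item[(b)] Let $\T\subset[N]$ omit at most $\Delta$ workers, and put $A_\T=\sum_{n\in\T}A_n$. There is a tower $D_\T\supset A_\T$ with $\dim(D_\T/A_\T)\le\Sd$ and $\f(\x_k)\in\KK(D_\T)^m$ for all $k$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\mathbf F=(\f(\x_1),\dots,\f(\x_K))$.

\emph{Step 1: a fixed cube.} Let $Z_0(\theta,\epsilon)$ be the set of batches on which the decoder's output is within $\epsilon$ of $\mathbf F$ under every attack. By Markov's inequality, for each $\epsilon>0$ some $\theta$ makes $Z_0$ fill half of $\X^K$. For $\delta>0$ and $i\in[Kd]$, put
\[
Z_i=\{\mathbf z:\ \mathbf z+[0,\delta]\mathbf e_i\subset Z_{i-1}\}.
\]
These sets form definable families in $(\theta,\epsilon,\delta)$, so they meet each axis-parallel line in boundedly many components. Hence $\operatorname{vol}Z_i\ge\operatorname{vol}Z_{i-1}-\mathcal O(\delta)$, uniformly in $\theta$ and $\epsilon$. For some $\delta$ independent of $\epsilon$, the set $Z_{Kd}$ is therefore nonempty, and $Z_0$ contains a cube of side $\delta$. This cube contains one of finitely many cells of a fixed grid of mesh $\delta/2$. One cell $Q$ occurs for arbitrarily small $\epsilon$, so
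\[
\forall\epsilon>0\ \ \exists\theta:\quad Q\subset Z_0(\theta,\epsilon).
\]

This is a first-order sentence, and so it holds in $\TT$. Fix a positive infinitesimal $\epsilon\in\TT$ and a corresponding $\theta$ over $\TT$. For every real $\x\in Q$ and every attack over $\TT$, the constant term of the output is $\mathbf F$.

\emph{Step 2: coefficient fields.} The \emph{hereditary coefficients} of $g\in\TT$ are its coefficients, those of $\log\mathfrak m$ for each monomial $\mathfrak m$ of $g$, and so on. They form a countable set. For a real closed field $\Bbbk\subset\R$, let $\TT_\Bbbk$ consist of the series whose hereditary coefficients lie in $\Bbbk$. The monomials in $\TT_\Bbbk$ form a divisible group $\mathfrak M_\Bbbk$, and $\TT_\Bbbk=\TT\cap\Bbbk((\mathfrak M_\Bbbk))$. This is an intersection of real closed subfields of $\R((\mathfrak M))$, so it is real closed.

Let $C$ contain $M$, the constants of all gates, and the hereditary coefficients of $\theta$ and $\epsilon$. Then choose $\x\in Q$ as in Appendix~\ref{app:tower}. For a tower $A$, write $\TT(A)=\TT_{\KK(A)\cap\R}$. Suppose that the inputs of a gate lie in $\TT(A)$.
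\begin{itemize}
\item The output of an algebraic gate lies in $\TT(A)$, because this field is real closed and contains $C$.
\item The output $\exp g=e^{g_\infty}e^{g_0}\sum_ig_{\mathrm s}^i/i!$ lies in $\TT(A+\Q g_0)$, and $g_0\in\KK(A)$.
\item Let $g=\alpha\mathfrak m(1+\eta)>0$, with leading term $\alpha\mathfrak m$. The output $\log g=\log\mathfrak m+\log\alpha+\log(1+\eta)$ lies in $\TT(A+\Q\log\alpha)$, and $\alpha\in\KK(A)$.
\end{itemize}
Each unit of cost thus extends the tower by at most one step. Running the encoder from the zero tower gives $A_0$, and running worker $n$ from $A_0$ gives $A_n$. This proves (a).

For (b) with $\Delta=\gamma$, let the workers outside $\T$ send zeros, and run the decoder from $A_\T$ to obtain $D_\T$. The constant term $\mathbf F$ of its output has coordinates in $\KK(D_\T)$.

\emph{Step 3: the case $S=0$ and $\Delta=2\gamma$.} The decoder is now a semialgebraic function of $\theta$, $\x$ and the received word. Call a pair $(\y',\mathbf v)$ \emph{plausible} if $\y'\in\prod_n\mathcal Y_n$ agrees with the honest word $\y$ on $\T$, and every word that differs from $\y'$ in at most $\gamma$ workers is decoded to within $\epsilon$ of $\mathbf v$. This is a first-order condition on ordered fields, with parameters in $\TT(A_\T)$, and $(\y,\mathbf F)$ satisfies it in $\TT$. By model completeness of real closed fields, some plausible pair $(\y',\mathbf v)$ has all its coordinates in $\TT(A_\T)$.

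The words $\y$ and $\y'$ differ in at most $2\gamma$ workers, so some mixture of them differs from each in at most $\gamma$. Decoding this mixture shows that $\|\mathbf v-\mathbf F\|\le2\epsilon$. Hence $\mathbf F$ is the constant term of $\mathbf v$, and we may take $D_\T=A_\T$.
\end{proof}

We now prove the theorem. Apply Lemma~\ref{lem:border} with the minimal program. Let $U$ be the sum of all the towers it provides and the towers of that program at $\x_1,\dots,\x_K$. The nonzero elements of $H_k$ are nonconstant functions of $\x_k$ alone, so the sums $H=\bigoplus_kH_k$ and $I=\bigoplus_kI_k$ are direct. By Lemma~\ref{lem:hull}, $\dim I_k=p$, $\dim(H/I)=Kq$, and $H\subset D_\T$ for every $\T$ of size $N-\Delta$. We bound the two sums in
\begin{equation}\label{eq:total}
W+N\Se\ \ge\ \sum_n\dim A_n\ =\ \sum_n\dim(A_n\cap I)+\sum_n\dim\big((A_n+I)/I\big).
\end{equation}

\emph{Inner part.} Choose a basis $\mathcal E_k$ of $I_k$ from the supports of elements of $H_k$. Say that input $k$ is \emph{damaged} for $\T$ if some $b_k\in\mathcal E_k$ lies in no $A_n$ with $n\in\T$. In that case, choose $a_k\in H_k$ with $c_{b_k}(a_k)\ne0$. The coefficient map $c_{b_k}$ vanishes on $A_\T$ by Lemma~\ref{lem:supp}(b). It also vanishes on $H_{k'}$ for $k'\ne k$, since $b_k\notin H_{k'}$. The vectors $a_k$ of the damaged inputs are therefore independent modulo $A_\T$. They lie in $D_\T$, so at most $\Sd$ inputs are damaged for each $\T$.

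Thus at least $K-\binom N\Delta\Sd$ inputs are never damaged. For such an input, each element of $\mathcal E_k$ lies in at least $\Delta+1$ of the spaces $A_n$. Since $\bigcup_k\mathcal E_k$ is independent,
\begin{equation}\label{eq:inner}
\sum_n\dim(A_n\cap I)\ \ge\ (\Delta+1)\,p\,\Big(K-\tbinom N\Delta\Sd\Big).
\end{equation}

\emph{Outer part.} For each $\T$ of size $N-\Delta$,
\[
Kq\ \le\ \dim(D_\T/I)\ \le\ \Sd+\sum_{n\in\T}\dim\big((A_n+I)/I\big).
\]
Averaging over $\T$ gives
\begin{equation}\label{eq:outer}
\sum_n\dim\big((A_n+I)/I\big)\ \ge\ \frac{N}{N-\Delta}(Kq-\Sd).
\end{equation}

Together, \eqref{eq:total}--\eqref{eq:outer} give $W\ge K\,c(\Delta)-S\big(N+(\Delta+1)\binom N\Delta p\big)$. Taking $\Delta=2\gamma$ with $S=0$ proves (i), and taking $\Delta=\gamma$ proves (ii). \qed

\section{Proofs of Theorem~\ref{th:ach} and Corollary~\ref{cor:cap}}
The logarithms of the entries of a codeword \eqref{eq:code} are the coefficients of $(1+t)^\Delta\sum_k(\log\xi_k)t^{k-1}$. By Descartes' rule of signs, a nonzero multiple of $(1+t)^\Delta$ has at least $\Delta+1$ nonzero coefficients. Distinct messages therefore give words at distance at least $\Delta+1$.

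For $\Delta=2\gamma$, both the majority vote and the decoding of $\mathcal C$ correct $\gamma$ errors. Both are semialgebraic by the Tarski--Seidenberg theorem, so $S=0$.

For $\Delta=\gamma$, every input has an honest holder. As long as no honest worker has been discarded, any inner value on which the remaining holders agree is correct. The master therefore evaluates its exponentials at correct arguments, and by induction it never discards an honest worker. Each dispute costs at most $N$ exponentials, whose arguments are selected by algebraic gates, and it removes at least one adversary. After $\gamma$ steps no dispute remains. All inner values are then correct. Each reported vector fits a codeword that agrees with the true one at $N-\gamma$ honest positions, and so equals it.

The worker cost was computed in Section~\ref{sec:scheme}. This proves Theorem~\ref{th:ach}. Padding the batch with fewer than $N$ dummy inputs and applying Theorem~\ref{th:conv} gives Corollary~\ref{cor:cap}. \qed

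\section{Proof of Theorem~\ref{th:net}}
Let $C$ contain the constants of the network. For input $k$, put $a^\ell_{k,j}=\pi(z^\ell_{k,j})$ and $y^\ell_{k,j}=\exp(a^\ell_{k,j})$. We refer to $a^\ell_{k,j}$ as a \emph{neuron}.

We first show by induction on $\ell$ that the neurons of one input are independent modulo $C$. For $\ell=1$ and $\lambda\in\Q^w$, the coefficient of the $r$-th power of the $i$-th input coordinate in $\sum_j\lambda_ja^1_{k,j}$ is a nonzero multiple of $(\lambda^{\mathsf T}\mathbf P^1)_i$. So this sum is constant only if $\lambda=0$.

Suppose that the claim holds for layers up to $\ell$. These neurons span a pure tower, so their exponentials are algebraically independent over $\KK_0$. We regard them as variables. Then $h^\ell_{k,i}$ has a simple pole along $y^\ell_{k,i}=-1$, since $z^\ell_{k,i}$ is nonconstant and hence $\rho_1(z^\ell_{k,i})\ne0$. No other coordinate of $\mathbf h^\ell$, and no neuron in layers up to $\ell$, involves this variable. Reading off the coefficient of $(1+y^\ell_{k,i})^{-r}$ shows that
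\begin{equation}\label{eq:pole}
\sum_j\lambda_ja^{\ell+1}_{k,j}+(\text{lower layers})\ \text{ has a pole along }y^\ell_{k,i}=-1\quad\text{if }(\lambda^{\mathsf T}\mathbf P^{\ell+1})_i\ne0 .
\end{equation}
As $\mathbf P^{\ell+1}$ is nonsingular, this completes the induction.

Neurons of different inputs depend on different $\x_k$. So all $KwL$ neurons are independent, and all the $y^\ell_{k,j}$ are algebraically independent over $\KK_0$. Adding neurons of other inputs does not affect \eqref{eq:pole}. From now on, $U$ contains all the neurons.

\begin{lemma}\label{lem:pole}
Let $h$ be a rational function of these variables over $\KK_0$, with a pole along $y=-1$, where $y=e^a$ and $a$ is a neuron. If finitely many subspaces of $U$ cover $\supp h$, then one of them contains $a$.
\end{lemma}
\begin{proof}
Suppose not. For each subspace, choose a linear map $\chi:U\to\Q$ that vanishes on it and has $\chi(a)=1$. The map $E_\chi:\sum c_uY^u\mapsto\sum\chi(u)c_uY^u$ is a derivation, and the composition of all these derivations kills $h$. On the other hand, $E_\chi$ vanishes on $\KK_0$, multiplies each variable by a rational number, and fixes $y$. It therefore raises the order of a pole along $y=-1$ by exactly one. This is a contradiction.
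\end{proof}

\emph{Part (i).} The output has a pole along each $y^L_{k,j}=-1$, so $H_k$ contains the last layer by Lemma~\ref{lem:pole}. Since no weight is zero, \eqref{eq:pole} and Lemma~\ref{lem:pole} also give the following fact:
\begin{equation}\label{eq:down}
\text{a subspace that contains }\supp a^{\ell+1}_{k,j}\text{ contains all of layer }\ell\text{ of input }k .
\end{equation}
Descending through the layers gives $\dim H_k\ge wL$ and $\dim I_k\ge w(L-1)$. Given any competing log-free program on a sub-box, choose $C$, $\x$ and $U$ to accommodate it as well. By Lemma~\ref{lem:hull}(a), it has at least $wL$ exponentials and at least $w(L-1)$ inner ones. The forward pass attains both numbers.

\emph{Part (ii).} Use Lemma~\ref{lem:border} with $\Delta=2\gamma$. Each $A_\T$ contains $H$, and hence $a^L_{k,1}$. By \eqref{eq:pole} and Lemmas~\ref{lem:supp}(b) and~\ref{lem:pole}, some $A_n$ with $n\in\T$ contains $a^{L-1}_{k,1}$. So at least $2\gamma+1$ of the $A_n$ contain this neuron. By \eqref{eq:down}, each of them also contains layers $1,\dots,L-2$ of input $k$. A space that did so for two inputs would have dimension at least $2w(L-2)+2>W_n$. Hence $N\ge K(2\gamma+1)$.

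\emph{Part (iii).} Use Lemma~\ref{lem:border} with $\Delta=\gamma$. Let $\mathcal E$ be the set of the $Kw(L-1)$ neurons below the last layer. For $\T$ of size $N-\gamma$, call $b\in\mathcal E$ \emph{lost} if it lies in no $A_n$ with $n\in\T$. We claim that at most $\Sd$ neurons are lost.

For each $k$ and $\ell<L$, take the columns of $\mathbf P^{\ell+1}$ indexed by the lost neurons in layer $\ell$ of input $k$. Choose equally many rows so that the resulting submatrix is nonsingular, and select the corresponding neurons in layer $\ell+1$. Consider a nonzero rational combination of selected neurons, an input $k$ that occurs in it, and the highest layer of that input that occurs. By \eqref{eq:pole}, the combination has a pole along $e^b=-1$ for some lost $b$. By Lemmas~\ref{lem:supp}(b) and~\ref{lem:pole}, it is not in $A_\T$. The selected neurons are thus independent modulo $A_\T$. They lie in $D_\T$ and are as many as the lost ones, which proves the claim.

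Let $\mathcal E'\subset\mathcal E$ be a maximal subset that is independent modulo $A_0$, so that $|\mathcal E\setminus\mathcal E'|\le\Se$. For $b\in\mathcal E'$, let $s_b$ be the number of workers $n$ with $b\in A_n$. For the other $b\in\mathcal E$, put $s_b=0$. Then $\sum_bs_b\le W$. For uniformly random $\T$, a neuron $b\in\mathcal E'$ is lost with probability $\varphi(s_b)$. Since $\varphi(0)=1$, the claim gives
\[
S\ \ge\ \sum_{b\in\mathcal E}\varphi(s_b).
\]
On the integers $0\le s\le N$ we have $\varphi(s)=\binom{N-s}{N-\gamma}/\binom N\gamma$, so $\varphi$ is convex and nonincreasing. Jensen's inequality gives $S\ge|\mathcal E|\,\varphi(W/|\mathcal E|)$. \qed

\end{document}
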